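# Indifference Makes Proper Learning of Incomplete Acyclic CP-nets Exponentially Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koriche and Zanuttini showed that acyclic binary CP-nets with possibly incomplete tables can be identified from few membership and equivalence queries over swaps. They left open the case where tables may also express indifference. We show that their theorem does not extend to it. There are satisfiable acyclic CP-nets with indifference and incomplete tables, on $n$ variables and of size $O(n)$, for which any learner whose hypotheses are sets of CP-rules needs either $2^{\Omega(n)}$ queries or a hypothesis with $2^{\Omega(n)}$ rules. This holds even if the learner is randomized, compares arbitrary outcomes, and proposes cyclic or unsatisfiable hypotheses.

For each fixed in-degree $k\ge 3$, the deterministic query complexity over swaps, with hypotheses from the target class and no bound on running time, is $\Theta(n^k)$. Without indifference it is $O(n\log n)$. Finally, if hypotheses may be arbitrary circuits, learning over swaps lies between learning DNF formulas with membership queries and learning them without.

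*Key words:* preference elicitation, CP-net, indifference, exact learning, query lower bounds

## 1. Introduction

A conditional preference network (CP-net) describes a user's preferences one attribute at a time [7]. Each attribute has a table that says which of its values is better, other things being equal, in contexts given by its parent attributes. Users often do not care which value an attribute takes, so the formalism also allows a table to declare two values equally good.

Koriche and Zanuttini [15] studied the elicitation of CP-nets in Angluin's model of membership and equivalence queries [3]. Their central result concerns acyclic binary networks whose tables are strict and may be incomplete. When examples are *swaps*, that is, pairs of outcomes differing on one attribute, a network of size $s$ on $n$ attributes can be identified with $O(s\log n)$ queries. Among their open problems is the learnability of such networks with indifference [15, Section 7.2]. They point out that indifference can make an acyclic network unsatisfiable.

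We answer this question negatively, and the obstacle we find has nothing to do with satisfiability. The algorithm of [15] relies on the fact that the answer to a swap query can be read from a single table entry. With indifference, a preference stated in one context spreads to all equally good contexts. The set of these contexts can be controlled by a Boolean circuit built into the network. A single hidden rule can then have consequences that are easy to observe, yet take exponentially many rules to express for a learner who does not know it.

We prove three results about satisfiable acyclic binary networks with indifference and possibly incomplete tables.

- Networks of linear size require $2^{\Omega(n)}$ queries from any learner whose hypotheses are sets of $2^{o(n)}$ CP-rules (Theorem 1). This is optimal up to the constant in the exponent.
- For fixed in-degree $k\ge3$, a deterministic learner with hypotheses from the class needs $\Theta(n^k)$ queries over swaps, if running time is not counted (Theorems 2 and 3). The lower bound also holds for arbitrary comparisons. It loses only a polylogarithmic factor if all CP-nets of polynomial size are admitted as hypotheses.
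- With circuits as hypotheses, learning over swaps is at least as hard as learning DNF formulas with both kinds of queries. It is no harder than learning them with equivalence queries alone (Theorems 4 and 5).

Sections 2 and 3 define the networks and the learning model. Section 4 proves the exponential bound, Section 5 treats bounded in-degree, and Section 6 treats circuit hypotheses. Section 7 discusses related work and open problems.

## 2. CP-nets with Indifference

Let $X_n$ be a set of $n$ Boolean variables. An *outcome* is an assignment to $X_n$. We write $o[x]$ and $o[\bar x]$ for the outcome $o$ with $x$ set to $1$ and to $0$. A *term* is a consistent conjunction of literals, and we identify it with the subcube of outcomes satisfying it. Logarithms are in base 2.

### 2.1. Syntax

A *rule* on $x$ is a pair $(t,h)$. Its *body* $t$ is a term not mentioning $x$. Its *head* $h\in\{\succ,\prec,\sim\}$ stands for $x\succ\bar x$, $\bar x\succ x$ or $x\sim\bar x$. Rules with head $\sim$ are *indifference rules*, and the others are *strict*. A rule *meets* a subcube if its body intersects that subcube. A *rule set* is any finite set of rules.

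A *CP-net* gives each variable $x$ a set of parents $par(x)\subseteq X_n\setminus\{x\}$ and a *table*. The table is a set of rules on $x$ whose bodies are distinct full assignments to $par(x)$. It need not contain a rule for every assignment, and we regard $par(x)$ as part of the table. As in [15], the *size* of a CP-net is its number of rules plus the number of edges of its parent graph. The net is *acyclic* if that graph is, and its *in-degree* is $\max_x|par(x)|$.

Rule sets are more general than CP-nets. They include the compact tables of [11, 15], in which different rules on one variable mention different variables.

### 2.2. Semantics

The *flip graph* of a rule set $H$ has the outcomes as vertices. For each rule $(t,h)$ on $x$ and each $o\in t$, it has an arc $o[\bar x]\to o[x]$ if $h\in\{\succ,\sim\}$, and an arc $o[x]\to o[\bar x]$ if $h\in\{\prec,\sim\}$. We write $o\succeq_H o'$ if there is a path, possibly empty, from $o'$ to $o$.

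The set $H$ is *satisfiable* if no arc of a strict rule lies on a directed cycle. Sorting the strong components shows that this holds exactly when some total preorder obeys all the rules. In that case $\succeq_H$ is the intersection of all such preorders, as in [7].

The *comparison* of $o$ with $o'$ is $\succ$, $\prec$, $\sim$ or $\parallel$, according to whether only the first, only the second, both or neither of $o\succeq_H o'$ and $o'\succeq_H o$ hold. The *label* $\lambda_H(o,x)$ is the comparison of $o[x]$ with $o[\bar x]$. Since every arc is a swap, the labels determine $\succeq_H$.

**Example 1.** A customer is indifferent between tea and coffee in the morning. With coffee, he prefers a croissant to toast. He says nothing about what goes with tea. In the morning, nevertheless,

$$(\text{tea},\text{croissant})\sim(\text{coffee},\text{croissant})\succ(\text{coffee},\text{toast})\sim(\text{tea},\text{toast}).$$

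The two ends form a swap that is ordered although no rule covers it. In the afternoon the same swap is incomparable.

We write $\mathcal N^n$ for the class of satisfiable acyclic CP-nets over $X_n$, and $\mathcal N^{n,k}$ for those of in-degree at most $k$.

## 3. The Query Model

The learner must identify $\succeq_N$ for an unknown target $N$. An *instance class* is a set of outcome pairs, and we assume that it contains all swaps.

A *membership query* names a pair in the instance class and receives its comparison under $N$. An *equivalence query* names a hypothesis $H$. It receives Yes if $H$ and $N$ compare all pairs alike. Otherwise it receives a pair in the instance class on which they differ, with the correct comparison. Two yes/no questions about $\succeq_N$ determine a comparison, so the use of four answers affects only constant factors.

**Definition 1.** A class of CP-nets is *properly learnable* over an instance class if some algorithm identifies every target using only hypotheses from the class, in time polynomial in $n$ and in the size of the smallest representation of the target.

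This is the criterion of [15]. It forces both the number of queries and the size of each hypothesis to be polynomial. Our query lower bounds restrict only these two quantities and allow unlimited computation.

## 4. Learning Acyclic CP-nets with Indifference

We first describe the labels of an acyclic net $N$. Fix a topological order and an outcome $o$, and examine the variables in that order. Declare $x$ *free at $o$* if some indifference rule on $x$ has a body that agrees with $o$ on all parents of $x$ that are not free. The *cell* $Q_N(o)$ is the subcube of outcomes that agree with $o$ on all variables not free at $o$.

Thus $x$ is free at $o$ exactly when an indifference rule on $x$ meets $Q_N(o)$. The procedure never reads the value of a free variable, so $Q_N(o')=Q_N(o)$ for all $o'\in Q_N(o)$.

**Lemma 1.** *Let $N$ be acyclic.*

1. *Two outcomes of a cell that differ only on the first $j$ variables are joined by indifference flips of these variables.*
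2. *Suppose a path starts at $o[x]$ or $o[\bar x]$ and uses only indifference rules on the variables before $x$. Then every rule on $x$ that it uses meets $Q_N(o)$.*

*Proof.* For (1), use induction on $j$. The case $j=0$ is trivial. If the outcomes agree on the $j$th variable, the inductive hypothesis applies. Otherwise that variable is free, and one of its indifference rules meets the cell. Change the first $j-1$ variables within the cell so as to satisfy this rule. Flip the $j$th variable, and then change the first $j-1$ variables to their final values.

For (2), suppose that so far the path has flipped no variable before $x$ that is not free at $o$. If its next step uses a rule on $x$ or on an earlier variable, that rule meets $Q_N(o)$. In the second case it is an indifference rule, so its variable is free at $o$. The claim follows by induction along the path. □

**Lemma 2.** *Let $N\in\mathcal N^n$. Every rule on $x$ that meets $Q_N(o)$ has head $\lambda_N(o,x)$. If there is no such rule, the label is $\parallel$.*

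*Proof.* Let $(t,h)$ meet $Q_N(o)$. Choose $o'\in t\cap Q_N(o)$ differing from $o$ only on parents of $x$. By Lemma 1(1), $o$ and $o'$ are joined by indifference flips of variables before $x$. These flips do not depend on $x$, so $o[x]\sim o'[x]$ and $o[\bar x]\sim o'[\bar x]$. Satisfiability gives $\lambda_N(o',x)=h$, and hence $\lambda_N(o,x)=h$.

Conversely, suppose a path joins $o[x]$ and $o[\bar x]$ in either direction. Its flips of variables before $x$, taken alone, form a closed walk in the flip graph. By satisfiability none of them is strict. By Lemma 1(2), the rule used to flip $x$ meets $Q_N(o)$. □

Three consequences for $N\in\mathcal N^n$ will be used repeatedly. The free variables are those labelled $\sim$. Labels are constant on cells. The function $\lambda_N(\cdot,x)$ depends only on proper ancestors of $x$.

**Lemma 3.** *Let $N$ be acyclic. If for all $o$ and $x$ the rules on $x$ meeting $Q_N(o)$ have a common head, then $N$ is satisfiable.*

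*Proof.* Suppose a cycle through $o$ uses a strict rule. Let $x$ be the earliest variable on which it does so. By Lemma 1(2), all rules on $x$ used by the cycle have the same strict head. Then $x$ is flipped in one direction only, which is impossible on a cycle. □

### 4.1. Circuits Made of Indifference Rules

A *circuit net* is an acyclic CP-net with three kinds of variables.

- An *input* has no parents and no rules.
- A *gate* $g$ has inputs and gates as parents. It is specified by a Boolean function $\varphi_g$ of its parents that is nondecreasing in those that are gates. Its table contains $(t,\sim)$ for each assignment $t$ with $\varphi_g(t)=1$.
- An *output* has inputs and gates as parents, and all its rules have head $\succ$.

Circuit nets are satisfiable by Lemma 3. Let $val_o(g)$ be the value of $g$ when the functions $\varphi$ are evaluated as an ordinary circuit on the inputs of $o$. It may differ from $o(g)$, which the learner can set at will.

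A gate is *on* at $o$ if it is free at $o$ or has value $1$ in $o$. An output is *enabled* at $o$ if one of its rules meets the cell of $o$. Two outcomes are *linked* if they agree on all inputs and on all gates not free at the first of them. Linked outcomes have the same free gates, the same gates on, and the same enabled outputs. In particular, being linked is an equivalence relation.

**Lemma 4.** *In a circuit net:*

1. *A gate $g$ is free at $o$ if and only if $\varphi_g=1$ when the inputs take their values in $o$ and each parent gate takes the value $1$ exactly if it is on.*
2. *If $val_o(g)=1$, then $g$ is free at $o$. The converse holds if $o$ assigns $0$ to all gates that are proper ancestors of $g$.*
3. *We have $o\succeq o'$ if and only if $o$ and $o'$ are linked, and every output on which they differ is enabled and has value $1$ in $o$.*

*Proof.* By monotonicity, some assignment allowed by the cell satisfies $\varphi_g$ exactly when the largest one does. This gives (1), and (2) follows by induction.

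Every arc flips a free gate or raises an enabled output, so the condition in (3) is necessary. If it holds, Lemma 1(1) lets us give the gates of $o'$ their values in $o$, and Lemma 2 lets us raise the outputs one at a time. □

So the learner can turn a gate on by setting it to $1$, but cannot turn off a gate whose circuit value is $1$.

### 4.2. An Exponential Lower Bound

We use Gallager's theorem on low-density parity-check codes [10, Chapter 2]. There is a constant $0<\delta<1$ with the following property. For every large enough multiple $m$ of $6$, there are $m/2$ parity checks on $\{0,1\}^m$, each involving six coordinates, such that every nonzero vector passing all the checks has weight at least $\delta m$. The vectors passing all the checks, called *codewords*, form a linear space of dimension at least $m/2$.

For $\tau\in\{0,1\}^m$, let $N_\tau$ be the following circuit net. Its inputs are $u=(u_1,\dots,u_m)$ and $v=(v_1,\dots,v_m)$. Its gates are

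$$g_j=g_{j-1}\vee[\,u\oplus v\text{ fails check }j\,]\quad(1\le j\le m/2),$$

$$z_i=g\vee[\,u_i=v_i\,]\quad(1\le i\le m),$$

where $g_0$ is the constant $0$ and $g=g_{m/2}$. Its only output $y$ has parents $z_1,\dots,z_m$ and the single rule $(z=\tau,\succ)$.

This net has $7m/2+1$ variables. Every variable other than $y$ has at most 13 parents, so its size is $O(m)$.

Call an outcome *open* if $g$ is on or $u=v$, and *closed* otherwise. This does not depend on $\tau$. Define the *reference comparisons* by the condition of Lemma 4(3), with $y$ taken to be enabled exactly at the open outcomes. The next two lemmas show that each reference comparison is correct for almost all targets, while no small rule set reproduces them all.

**Lemma 5.** *For any fixed pair of outcomes, $N_\tau$ departs from the reference comparison for at most a fraction $2^{-\delta m}$ of the vectors $\tau$.*

*Proof.* Outcomes that are not linked are incomparable in all cases. Linked outcomes are both open or both closed. At an open outcome all the $z_i$ are free, so $y$ is enabled for every $\tau$.

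Let $o$ be closed. Then $val_o(g)=0$ by Lemma 4(2), so $u\oplus v$ is a nonzero codeword. The gates $z_i$ with $u_i\ne v_i$ are not free, and there are at least $\delta m$ of them. The output is enabled only if $\tau$ agrees with $o$ on all these gates. □

**Lemma 6.** *A rule set $H$ that agrees with the reference comparisons on all swaps has at least $2^{m/2}$ rules.*

*Proof.* For $a\in\{0,1\}^m$, let $P_a$ be the set of outcomes with $u=v=a$ and $g_1=\dots=g_{m/2}=0$. By Lemma 4(2), all inputs and all gates $g_j$ have reference label $\parallel$ throughout $P_a$. Hence no arc of $H$ leaves $P_a$.

The outcomes of $P_a$ are open, so $H$ has a path within $P_a$ that flips $y$. Thus some rule on $y$ has a body $t_a$ containing an outcome $o_a\in P_a$. Let $J$ be the set of indices $i$ such that $t_a$ mentions $u_i$.

Suppose $|J|<m/2$. Then some nonzero codeword $c$ vanishes on $J$. Replace $u$ by $a\oplus c$ in $o_a$. The new outcome still lies in $t_a$, so its label for $y$ under $H$ is not $\parallel$. But all the checks pass and all the $g_j$ are set to $0$, so $g$ is not on. As $u\neq v$, the outcome is closed and its reference label is $\parallel$, a contradiction.

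Therefore $t_a$ fixes at least $m/2$ coordinates of $u$ to their values in $a$. One body can serve at most $2^{m/2}$ of the $2^m$ vectors $a$. □

**Theorem 1.** *There is a constant $\gamma>0$ such that, for all large $n$, some family of nets of size $O(n)$ in $\mathcal N^n$ has the following property. Consider any randomized learner that asks at most $2^{\gamma n}$ queries, with membership queries on arbitrary pairs and equivalence queries on arbitrary rule sets of at most $2^{\gamma n}$ rules. For some target in the family, and some way of choosing swap counterexamples, the learner succeeds with probability at most $2^{-\gamma n}$.*

*Proof.* Let $m$ be the largest multiple of $6$ with $7m/2+1\le n$, so that $m\ge n/4$ for large $n$. Pad the nets $N_\tau$ with unused inputs. Put $\gamma=\delta/10$ and $q=\lfloor 2^{\gamma n}\rfloor$.

Since $q<2^{m/2}$, Lemma 6 gives each admissible hypothesis $H$ a swap $e(H)$ on which it differs from the reference. The teacher for $N_\tau$ returns $e(H)$ whenever this is a counterexample. Otherwise it returns any swap counterexample, or Yes if there is none.

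Fix the learner's random bits. Consider the run, cut off after $q$ queries or at an inadmissible hypothesis, in which all comparisons are answered by the reference and each hypothesis $H$ receives $e(H)$. By Lemma 5, this is the true run for all but a fraction $q2^{-\delta m}$ of the targets.

The output of this run is correct for at most a fraction $2^{-\delta m}$ of the targets. Indeed, the labels of $N_\tau$ at closed outcomes determine $\tau$ on the support of any nonzero codeword. For uniform $\tau$, the probability of success is therefore at most $(q+1)2^{-\delta m}\le2^{-\gamma n}$. Averaging over the random bits gives the required target. □

**Corollary 1.** *Satisfiable acyclic CP-nets with indifference and possibly incomplete tables are not properly learnable over any instance class containing the swaps.*

Asking all $n2^{n-1}$ swaps identifies any target, so Theorem 1 is optimal up to the value of $\gamma$.

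The proof also works if the rule on $y$ has head $\sim$. One only drops the requirement in Lemma 4(3) that the output have value $1$ in $o$. The bound thus holds for networks with no strict rule at all, for which satisfiability is automatic.

## 5. Learning CP-nets of Bounded In-degree

The hidden rule of Section 4 has many parents. We now determine the effect of bounding their number by a constant $k$. Learners are deterministic from here on.

### 5.1. Lower Bound

Fix integers $k\ge2$ and $m>w\ge k-1$. We build a circuit net with inputs $u_1,\dots,u_m$ and gates

$$d_i=d_{i-1}\vee\bar u_i,\qquad b_{i,j}=c_{i-1,j-1}\wedge u_i,\qquad c_{i,j}=c_{i-1,j}\vee b_{i,j}$$

for $1\le i\le m$ and $1\le j\le w+1$. Here $d_0=0$, the symbol $c_{i,0}$ stands for $d_m$, and $c_{0,j}=0$ for $j\ge1$. The gate $g=c_{m,w+1}$ has circuit value $1$ exactly when $w<|u|<m$, where $|u|$ is the number of inputs equal to $1$. When $|u|=m$, every gate has circuit value $0$.

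There are $m$ outputs. The parents of the output $y_i$ are $g$ and a hidden set $S_i$ of $k-1$ inputs. Its table has a rule for every assignment with $g=1$, and one more rule for $g=0$ with all of $S_i$ equal to $1$. So $y_i$ is enabled exactly when $g$ is on or all inputs in $S_i$ equal $1$. The net has $m(2w+5)$ variables and in-degree $k$.

In this subsection an outcome is *open* if $g$ is on or $|u|=m$, and *closed* otherwise. All outputs are enabled at open outcomes. At closed outcomes, $|u|\le w$.

**Lemma 7.** *Suppose a CP-net $H$ gives all inputs and gates their correct labels at all outcomes. Suppose also that it labels $y_i$ with $\succ$ at open outcomes and with $\parallel$ at closed ones. Then its table for $y_i$ has at least $2^{w+1}$ rules.*

*Proof.* No arc of $H$ leaves the set of outcomes with all inputs $1$ and all gates $0$, since these variables have label $\parallel$ there. These outcomes are open, so some rule on $y_i$ applies at one of them.

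If $y_i$ had at most $w$ inputs among its parents in $H$, we could set the other inputs to $0$. The rule would then apply at a closed outcome, which is impossible. So at least $w+1$ inputs are parents of $y_i$.

Every assignment to the inputs extends to an open outcome by setting $g=1$, and $H$ never flips an input. Every assignment to these parents must therefore occur in some rule on $y_i$. □

**Theorem 2.** *Let $k\ge2$, $w\ge k-1$ and $m=\lfloor n/(2w+5)\rfloor>w$. Suppose a learner identifies every net in $\mathcal N^{n,k}$, using as hypotheses CP-nets with fewer than $2^{w+1}$ rules per table. Then in the worst case it asks at least*

$$m\left((m/w)^{k-1}-1\right)$$

*queries, even if it may compare arbitrary pairs and all counterexamples are swaps.*

*Proof.* Pad the construction with unused inputs, and let $B=\binom{w}{k-1}$. An adversary keeps a family $A_i$ of candidates for each $S_i$, initially all $(k-1)$-subsets of $\{u_1,\dots,u_m\}$. Every choice from $A_1\times\dots\times A_m$ will remain consistent with its answers.

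An index $i$ is *live* while $|A_i|>B$. To *disable* a live $y_i$ at a closed outcome, the adversary deletes from $A_i$ the sets whose inputs all equal $1$ there. This removes at most $B$ sets, so $A_i$ stays nonempty. When $i$ ceases to be live, the adversary reduces $A_i$ to a single member.

Suppose a membership query names two linked closed outcomes that differ on a live output. The adversary disables one such output and answers $\parallel$. For any other membership query, Lemma 4(3) shows that all remaining targets give the same answer.

On an equivalence query, the adversary picks a live index $i$. Some swap violates the assumptions of Lemma 7 for $i$. If it is a swap of $y_i$ at a closed outcome, the adversary disables $y_i$ there. In all cases the swap is now a counterexample for every remaining target, and the adversary returns it.

Different sets $S_i$ give different labels, as one sees by setting exactly the inputs of one of them to $1$ and all gates to $0$. So the learner cannot stop while an index is live. Each query affects at most one index, and each index stays live for at least $\binom{m}{k-1}/B-1\ge(m/w)^{k-1}-1$ such queries. □

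For fixed $k$, taking $w=k$ gives $\Omega(n^k)$ queries for hypotheses in $\mathcal N^{n,k}$. Taking $w=\Theta(\log n)$ gives $\Omega(n^k/\log^{2k-1}n)$ for arbitrary CP-nets of polynomial size.

### 5.2. Upper Bound

There are $\Theta(n^k)$ possible tables for each of the $n$ variables, so refuting them one by one would cost too much. We save a factor of $n$ by using acyclicity to find one parent of each variable cheaply.

The learner keeps the set $V$ of nets in $\mathcal N^{n,k}$ consistent with all answers so far. Initially $\log|V|=O(n\log n)$. Put $\varepsilon=1/(2n)$. Call $V$ *concentrated* if, for every $(o,x)$, some label $\mu(o,x)$ is shared by more than $(1-\varepsilon)|V|$ nets. In that case the union bound gives:

$(*)$ For any $2n$ pairs $(o,x)$, some net in $V$ agrees with $\mu$ on all of them.

Assume that $V$ is concentrated in the next three lemmas. Let $Q_\mu(o)$ be the subcube through $o$ whose free variables are those with $\mu(o,x)$ equal to $\sim$. Let $D$ be the digraph with an edge from $z$ to $x$ whenever $\mu(\cdot,x)$ depends on $z$.

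**Lemma 8.** *Each function $\mu(\cdot,x)$ is constant on each $Q_\mu(o)$, and $D$ is acyclic.*

*Proof.* Let $o'\in Q_\mu(o)$. By $(*)$, some $N\in V$ agrees with $\mu$ on all $n$ labels at $o$ and on $(o',x)$. Then $Q_N(o)=Q_\mu(o)$, and the labels of $N$ are constant on this cell. So $\mu(o',x)=\mu(o,x)$.

Each edge of $D$ is witnessed by two labels. If $D$ had a simple cycle, some $N\in V$ would agree with $\mu$ on all its witnesses. Each variable of the cycle would be a proper ancestor of the next in $N$, which is impossible. □

A table for $x$ *fits at $o$* if all its rules meeting $Q_\mu(o)$ have head $\mu(o,x)$, and there is at least one such rule unless that label is $\parallel$.

**Lemma 9.** *If every variable has a table with at most $k$ parents that fits at all outcomes, then $\mu=\lambda_H$ for some $H\in\mathcal N^{n,k}$.*

*Proof.* In the table for $x$, delete all parents that are not in-neighbours of $x$ in $D$, and delete their literals from the bodies. Suppose $(t,h)$ becomes $(t',h)$. Since the table fits, $\mu(\cdot,x)=h$ on $t$. This function ignores the deleted variables, so it equals $h$ on $t'$ too.

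Equal bodies therefore have equal heads, and merging them gives a table. By Lemma 8, $t'$ meets $Q_\mu(o)$ only if $\mu(o,x)=h$. As $t\subseteq t'$, the new table still fits everywhere.

The new tables form an acyclic net $H$. By induction along a topological order of $D$, a variable $x$ is free at $o$ in $H$ exactly when $\mu(o,x)$ is $\sim$. So $Q_H(o)=Q_\mu(o)$. Lemma 3 shows that $H$ is satisfiable, and Lemma 2 gives $\lambda_H=\mu$. □

**Lemma 10.** *If $\mu(\cdot,x)$ is not constant, there are a variable $z$ and $O(n)$ swaps such that $z$ is a parent of $x$ in every net of $\mathcal N^{n,k}$ agreeing with $\mu$ on these swaps.*

*Proof.* Choose a value $h$ of $\mu(\cdot,x)$ other than $\parallel$, and an outcome $o^-$ with $\mu(o^-,x)\ne h$. Let $z_1,\dots,z_n$ be a topological order of $D$. Let $R_j$ be the subcube obtained from $Q_\mu(o^-)$ by freeing $z_{j+1},\dots,z_n$.

The function $\mu(\cdot,x)$ takes the value $h$ on $R_0$, which is the whole cube. By Lemma 8 it does not take this value on $R_n$. Let $j$ be least such that it does not take this value on $R_j$. Choose $o^+\in R_{j-1}$ with $\mu(o^+,x)=h$.

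The outcome $o^+$ agrees with some $o'\in Q_\mu(o^-)$ on $z_1,\dots,z_{j-1}$. For $i<j$, it follows that

$$\mu(o^+,z_i)=\mu(o',z_i)=\mu(o^-,z_i).$$

Hence $Q_\mu(o^+)\subseteq R_{j-1}$.

Choose $U\subseteq R_j$ intersecting every term of at most $k$ literals that meets $R_j$. There are at most $(2n+1)^k$ such terms, and each contains at least a fraction $2^{-k}$ of $R_j$. Random sampling therefore gives such a set with $|U|=O(\log n)$. Take the $n$ swaps at $o^+$ and the swaps of $x$ at the outcomes of $U$.

Suppose $N$ agrees with $\mu$ on these swaps. Then $Q_N(o^+)=Q_\mu(o^+)$. By Lemma 2, some rule $(t,h)$ on $x$ meets this cell, and hence meets $R_{j-1}$. If it also met $R_j$, some outcome of $U$ would lie in $t$ and would have label $h$, contrary to the choice of $j$. The subcubes $R_{j-1}$ and $R_j$ differ only on $z_j$, so $t$ mentions $z_j$. □

Call $x$ *active* if $\mu(\cdot,x)$ is not constant. An inactive variable has a parentless table that fits everywhere. A *certified parent* of $x$ is a variable that is a parent of $x$ in all nets of $V$.

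**Algorithm 1.** Start with $V=\mathcal N^{n,k}$. In each round, perform the first applicable step and then update $V$.

1. If $V$ is not concentrated, ask a swap that witnesses this.
2. If some active $x$ has no certified parent, ask the swaps of Lemma 10.
3. Pick any $N\in V$. If its table for some active $x$ does not fit at some $o$, ask for the labels at $o$ of $x$ and of its parents in $N$.
4. Otherwise, ask an equivalence query with the net of Lemma 9. Stop if the answer is Yes.

**Theorem 3.** *For fixed $k\ge2$, Algorithm 1 identifies every net in $\mathcal N^{n,k}$ with $O(n^k+n^2\log n)$ membership queries and $O(n)$ equivalence queries over swaps. All its hypotheses belong to $\mathcal N^{n,k}$.*

*Proof.* The target always stays in $V$. Step 1 multiplies $|V|$ by at most $1-\varepsilon$, so it occurs $O(n^2\log n)$ times.

Call a round of another kind a *surprise* if some answer differs from $\mu$. A surprise multiplies $|V|$ by less than $\varepsilon$, so there are $O(n)$ surprises. Every counterexample is one. This bounds the number of equivalence queries, and shows that surprises cost $O(n^2)$ queries in total.

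Without a surprise, Step 2 gives $x$ a certified parent, which remains certified. Such rounds cost $O(n^2)$ queries in total.

Without a surprise, Step 3 removes all nets that use the examined table for $x$. Indeed, a remaining net agrees with $\mu$ on the label of $x$ at $o$ and on which parents of that table are free at $o$. If it used the table, Lemma 2 would make the table fit at $o$.

Every table removed in this way contains the first certified parent of $x$. There are $O(n^{k-1})$ such tables for each $x$, and each removal costs at most $k+1$ queries. These rounds cost $O(n^k)$ queries in total. □

**Corollary 2.** *For each fixed $k\ge3$, the deterministic query complexity of learning $\mathcal N^{n,k}$ over swaps, with hypotheses in $\mathcal N^{n,k}$ and unrestricted running time, is $\Theta(n^k)$.*

## 6. Learning with Unrestricted Hypotheses

A learner could escape Theorem 1 by giving up rules altogether. In this section, examples are swaps and a hypothesis is any Boolean circuit that predicts labels. DNF learners may also use circuits. Each learner is given an upper bound on the size of its target, which for a DNF formula means its number of terms.

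**Theorem 4.** *If satisfiable acyclic CP-nets with indifference are learnable in polynomial time in this model, then DNF formulas are learnable in polynomial time with membership and equivalence queries.*

*Proof.* Let $\varphi$ have at most $r$ terms over $u_1,\dots,u_m$, and let $\sigma\in\{0,1\}^\ell$ be nonzero. Build a circuit net with inputs $u_1,\dots,u_m$. For each of the $2m$ literals $p$, add a block of $\ell$ gates, each computing $p$. One output $y$ has all the gates as parents. For each term of $\varphi$, it has a rule assigning $\sigma$ to the blocks of that term's literals and $0^\ell$ to all other blocks. The net has $n=m+2m\ell+1$ variables and size at most $s=6m\ell+r$.

The free blocks are those of the true literals. Call an outcome *clean* if all its other blocks equal $0^\ell$. At a clean outcome, $y$ is enabled exactly when $\varphi(u)=1$. At any other outcome, $y$ can be enabled only if some block equals $\sigma$. The labels of inputs and gates do not depend on $\varphi$ or $\sigma$.

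Let $P(n,s)$ be a polynomial bounding the time of the CP-net learner. Choose $\ell=O(\log(m+r))$ with $2^\ell-1>2mP(n,s)$, and simulate the learner as follows.

- Answer membership queries on inputs and gates directly.
- Answer a membership query on $y$ by querying $\varphi$ if the outcome is clean, and by $\parallel$ otherwise.
- Given a hypothesis, submit the function of $u$ that says whether it labels $y$ with $\succ$ when all gates are $0$. Stop if this function equals $\varphi$. Otherwise, turn the counterexample into a swap of $y$ at the corresponding clean outcome.

Some nonzero $\sigma$ occurs in no block of any membership query asked during the first $P(n,s)$ steps. For this $\sigma$, all the simulated answers are correct. Within that time, therefore, either $\varphi$ is found or the learner outputs a correct circuit, whose restriction computes $\varphi$. □

**Theorem 5.** *Suppose $s$-term DNF formulas on $n$ variables are learnable with equivalence queries alone within an efficiently computable time bound $T(n,s)$. Then nets of size at most $s$ in $\mathcal N^n$ are learnable in this model in time polynomial in $n$ and $T(2n,s)$.*

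*Proof.* Let $N$ be the target. For $Y\subseteq X_n$, define $E_Y(o)\in\{0,1\}^{2n}$ as follows. Each $z\in Y$ has two bits saying whether $Q_N(o)$ allows $z=0$ and $z=1$. All other bits are $0$. If $par(x)\subseteq Y$, then Lemma 2 shows that, for each head $h$, the condition $\lambda_N(o,x)=h$ is a DNF formula in $E_Y(o)$ with at most $s$ terms.

Give each variable a *level*, initially $0$. Let $Y_x$ be the set of variables of lower level than $x$. For each $x$ and $h$, run a copy of the DNF learner that predicts this condition from $E_{Y_x}(o)$. If a copy halts, its output serves as its last hypothesis.

Combine the current hypotheses into a circuit that treats the variables by increasing level. It computes a predicted $E_{Y_x}(o)$ from $o$ and the labels already predicted. It then gives $x$ the first head whose hypothesis accepts, or $\parallel$ if none does.

On a counterexample at $o$, ask for all $n$ labels at $o$. Choose a mispredicted variable $x$ of least level. The circuit computed $E_{Y_x}(o)$ correctly, so one of the three copies for $x$ erred on this vector. Give it the counterexample. If a copy fails to produce a hypothesis within a total of $T(2n,s)$ steps, or errs after halting, raise the level of its variable by one and restart all copies.

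The level of $x$ never exceeds its *depth*, the length of a longest path to $x$ in $N$. To see this, suppose the claim has held so far and the two numbers are equal for $x$. All parents of $x$ then have lower level. The copies for $x$ receive counterexamples to true $s$-term formulas, so they cannot fail.

There are thus at most $n^2$ restarts. Between two restarts there are at most $3n(T(2n,s)+1)$ counterexamples. □

Klivans and Servedio [14] showed that DNF formulas of polynomial size are learnable with equivalence queries in time $2^{O(n^{1/3}\log^2n)}$, using polynomial threshold functions as hypotheses.

**Corollary 3.** *Nets of polynomial size in $\mathcal N^n$ are learnable over swaps, with circuit hypotheses, in time $2^{O(n^{1/3}\log^2n)}$.*

Some restriction on the form of the hypotheses is therefore necessary in Theorem 1.

## 7. Discussion

The exponential bound needs both indifference and incomplete tables. Incomplete tables alone are covered by [15]. If a net of size $s$ in $\mathcal N^n$ has complete tables, Lemma 2 shows that each label function depends on at most $\log s$ variables. Given $s$, one can query this function on $O(s\log s\log n)$ outcomes that realize every assignment to every set of that many variables. Binary search then finds the relevant variables, so polynomially many queries suffice.

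### 7.1. Related Work

The closest work is that of Koriche and Zanuttini [15]. Their superpolynomial lower bounds concern equivalence queries alone. Their Theorem 7 shows that learning compact tables is as hard as learning DNF formulas. Our Theorem 4 reaches the same barrier with ordinary tables, using indifference.

Alanazi, Mouhoub and Zilles [1] corrected the VC-dimension bound of [15], studied teaching dimensions, and learned strict acyclic networks from membership queries by means of universal sets. Such sets also appear in Lemma 10 and in the remark above. When both kinds of queries are allowed, the lower bounds in [1, 15] come from the VC dimension and are polynomial in $n$ and the size of the target.

Boutilier et al. [7, Sections 2.5 and 6] discuss indifference and partial tables, and give a condition under which indifference preserves satisfiability. Allen [2] also studies CP-nets with indifference. We know of no earlier query bounds specific to this class.

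Several of our tools are adapted from other work.

- Lemma 1 is a form of the argument that makes planning easy for reversible actions with acyclic causal graphs; see [8].
- The use of a majority function with no small representation follows approximate fingerprints [4] and the certificate method [12, 13]. Algorithm 1 refines the halving algorithm [16] as used in that method.
- Neutralizing membership queries through a validity test is an idea of Angluin and Kharitonov [6], who use signatures where we use a code.
- The learner's ability to override gates resembles value injection [5].
- The levels in Theorem 5 resemble the incremental construction of networks by Dimopoulos et al. [9].

### 7.2. Open Problems

*Running time.* Algorithm 1 inspects exponentially many nets. We do not know whether $\mathcal N^{n,k}$ is learnable in polynomial time for fixed $k$ when every hypothesis must be satisfiable.

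*Two parents.* For $k=2$, our bounds are $\Omega(n^2)$ and $O(n^2\log n)$.

*Arbitrary counterexamples.* Theorems 3 and 5 assume that counterexamples are swaps. It remains open whether the same upper bounds hold without this assumption.
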